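# Optimal conditioning-set size in Vecchia approximation for integer-order Matérn processes on grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity parameter of a Vecchia approximation to a Gaussian process is the maximum size $m$ of its conditioning sets. For Matérn covariances of integer order $\nu+d/2$ with boundary conditioning, $m$ of order $\log^d n$ is known to make the Kullback–Leibler (KL) divergence vanish under fixed-domain asymptotics. We prove that this order is necessary on regular grids in every dimension $d\ge2$, for all orderings and all conditioning sets. With or without boundary conditioning, every Vecchia approximation of such a process has KL divergence at least $n\exp(-Cm^{1/d})$, for $m$ up to a small power of $n$. When $m$ is below a small multiple of $\log^d n$, the exact and approximate laws are asymptotically singular. Hence, on grids with boundary conditioning, maximin ordering with nearest neighbors is optimal up to a constant factor in $m$.

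## 1 Introduction

Exact likelihood inference for a Gaussian process (GP) with $n$ observations generally requires factorizing a dense $n\times n$ matrix. The approximation of Vecchia (1988) avoids this by ordering the observations and conditioning each on at most $m$ earlier ones. It underlies many scalable methods in spatial statistics (Datta et al., 2016; Katzfuss and Guinness, 2021).

Much work has gone into choosing the ordering and the conditioning sets. Stein et al. (2004) proposed including distant observations, Guinness (2018) found large gains from maximum-minimum-distance (maximin) ordering, and Huan et al. (2023) selected conditioning variables greedily. Once these choices are made, the Vecchia coefficients are known to be optimal (Schäfer et al., 2021a; Kaminetz and Webber, 2026). This leaves open how much can be gained from the choices themselves.

For Green's functions of elliptic operators, Schäfer et al. (2021a), building on Schäfer et al. (2021b), obtained KL divergence $\epsilon$ with $m=O(\log^d(n/\epsilon))$. Kang et al. (2024) applied this bound to GPs with boundary conditioning and proposed $\log^d n$ as a guideline for $m$. One might hope to do better. These processes are Markov, so a surrounding surface screens perfectly, which suggests that a shell of about $\log^{d-1}n$ observations could replace a solid ball.

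The lower bounds known to us do not decide this question. Those of Hoffman et al. (1973) hold for all orderings but concern the fill-in of exact factorizations. Those of Kassi et al. (2026) concern banded covariance matrices.

In this paper, we show that no choice of ordering and conditioning sets improves on the order $\log^d n$, for integer-order Matérn processes on regular grids with $d\ge2$. Thus the guideline of Kang et al. (2024) for convergence in KL divergence is sharp, within their assumptions, over the whole class of Vecchia approximations.

Section 2 fixes notation, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Gaussian process and Vecchia approximation

Let $y(\cdot)$ be a centered GP on $\mathcal X\subset\mathbb R^d$, observed at the $n$ points of a set $\mathcal S_n$. Let $p_n$ be the joint density of the observations. Choose any ordering $x_1,\dots,x_n$ of $\mathcal S_n$, write $y_i=y(x_i)$, and choose any sets $g(i)\subset\{1,\dots,i-1\}$ with $|g(i)|\le m$. The Vecchia approximation is
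$$\hat p_{n,m}(\mathbf y)=\prod_{i=1}^n p(y_i\mid \mathbf y_{g(i)}).$$
Both choices may depend on the true covariance, and the conditioning variables may lie anywhere in the domain.

By the chain rule,
$$\mathrm{KL}(p_n\|\hat p_{n,m})=\frac12\sum_{i=1}^n\log(1+e_i),\qquad e_i=\frac{\operatorname{var}(y_i\mid \mathbf y_{g(i)})}{\operatorname{var}(y_i\mid y_1,\dots,y_{i-1})}-1. \tag{1}$$
Replacing $p(y_i\mid\mathbf y_{g(i)})$ by another conditional density can only increase the divergence. Our KL bounds therefore also hold for every inverse Cholesky factor with at most $m$ off-diagonal entries per column, however it is computed.

## 3 Asymptotic limits of Vecchia approximation

We use the following assumptions.

- **(A1)** Regular domain: $\mathcal X$ is a bounded Lipschitz domain in $\mathbb R^d$, with $d\ge2$.
- **(A2)** Gridded locations: $\mathcal S_n=\{x\in h\mathbb Z^d:\operatorname{dist}(x,\mathbb R^d\setminus\mathcal X)\ge h\}$.
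- **(A3)** Integer-order Matérn covariance: the spectral density is proportional to $(\ell^{-2}+|\omega|^2)^{-s}$, where $s=\nu+d/2$ is an integer, $\nu>0$, and $\ell\ge h$.
- **(A4)** Boundary conditioning: the process in (A3) is conditioned to vanish outside $\mathcal X$.

### 3.1 GPs with or without boundary conditioning

The results of this subsection hold both for the stationary process and under (A4).

**Proposition 1** (Lower bound on the KL divergence). *Assume (A1)–(A3). There are constants $c,C>0$, depending only on $d$, $s$ and $\mathcal X$, such that for $1\le m\le c\,n^{1/(4d+8)}$, every ordering and every choice of conditioning sets satisfy*
$$\mathrm{KL}(p_n\|\hat p_{n,m})\ \ge\ n\exp(-Cm^{1/d}).$$
*If $n\to\infty$ and $m\le(2C)^{-d}\log^d n$, then the total variation distance between $p_n$ and $\hat p_{n,m}$ tends to one, and $\log(p_n/\hat p_{n,m})\to\infty$ in probability under $p_n$.*

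Below the threshold, a single realization therefore distinguishes the GP from its approximation. Even a KL divergence of $n^{0.99}$ requires $m$ of order $\log^d n$.

Proposition 1 follows from a local obstruction that is present in every ordering. For a ball $B$, let $tB$ be the concentric ball with $t$ times the radius.

**Proposition 2** (Local obstruction). *Assume (A1)–(A3). There is a constant $A=A(d,s)$ with the following property. Let $r\ge A$ be an integer, and let $B$ be a closed ball of radius $hr^{4d+8}$ with $3B\subset\mathcal X$. For any ordering, let $x_k$ be the last input in $B$. Then there is an $i\ge k$ with $|x_i-x_k|\le hr$ such that*
$$|g(i)|\le r^d/A\quad\Longrightarrow\quad e_i\ge e^{-Ar}.$$

The proof starts from the observation that the inputs preceding $x_k$ locally include a half-space. A filtered version of each later inverse Cholesky column then has a Fourier transform that is controlled at complex frequencies in the normal direction. Among these frequencies, the spectral density of the gridded process vanishes on a curved surface. We show that some column near $x_k$ has a nonzero residue on that surface. The curvature then produces a determinant of size about $r^d$ that is too large for the column to be nearly sparse.

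**Proposition 3** (Limit of the screening effect). *Assume (A1)–(A3), and let $x^*\in\mathcal S_n$ have distance at least $a>0$ from $\partial\mathcal X$. There are $c=c(d,s,\mathcal X,a)>0$ and $C=C(d,s)$ such that, for $1\le m\le c\,n^{1/(4d+8)}$ and any set $g$ of at most $m$ other inputs,*
$$\frac{\operatorname{var}(y(x^*)\mid\mathbf y_g)}{\operatorname{var}(y(x^*)\mid \text{all other observations})}\ \ge\ 1+\exp(-Cm^{1/d}).$$

Thus a relative excess variance that decays like a power of $n$ requires at least order $\log^d n$ predictors, even under best-subset selection.

### 3.2 Optimality for GPs with boundary conditioning

Let $m^*(n,\epsilon)$ be the least $m$ for which some ordering and some conditioning sets give $\mathrm{KL}(p_n\|\hat p_{n,m})\le\epsilon$.

**Proposition 4** (Optimal size of conditioning sets). *Assume (A1)–(A4), with fixed covariance parameters. There are $c,C>0$ such that, for all large $n$ and all $\exp(-n^{c})\le\epsilon\le1$,*
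$$c\log^d(n/\epsilon)\ \le\ m^*(n,\epsilon)\ \le\ C\log^d(n/\epsilon).$$

The upper bound is due to Schäfer et al. (2021a) and Kang et al. (2024). It is attained by nearest-neighbor conditioning in the maximin ordering that also accounts for distance to the boundary. The new lower bound shows that even an exhaustive search over orderings and conditioning sets saves at most a constant factor in $m$.

## 4 Discussion

We have determined the order of the conditioning-set size needed to approximate the law of an integer-order Matérn process with boundary conditioning on a grid. Grids satisfy the homogeneity assumption of Kang et al. (2024), so their rate cannot be improved for homogeneous designs as a class. We do not prove the lower bound for each irregular design.

Our bounds concern the maximum size of the conditioning sets, and the corresponding question for their average size remains open. The constants come from a compactness argument and are not explicit. Approximations that use latent variables, or that condition on linear combinations of observations (Arora and Geoga, 2026), are outside the class studied here. Finally, weaker goals than approximating the joint law can require fewer neighbors. For example, Szabó and Zhu (2024) obtain optimal posterior contraction rates with bounded conditioning sets.

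# Supplementary Material

## S1 Proofs

Besides standard facts on Sobolev spaces and analytic sets, we use three classical theorems.

- **Matsaev's theorem** (Gohberg and Krein, 1970, Ch. III). For $1<p<\infty$, taking the strictly lower triangular part of a matrix is bounded in the Schatten norm $\|\cdot\|_{S_p}$, uniformly in the matrix size.
- **Bochner's tube theorem** (Hörmander, 1990, Thm. 2.5.10). A function holomorphic on $\mathbb R^d+\mathrm i\Omega$, with $\Omega$ open and connected, extends holomorphically to $\mathbb R^d+\mathrm i\operatorname{conv}\Omega$.
- **The two-constants theorem.** If a holomorphic function on a bounded planar domain is bounded by $M$, and by $\varepsilon M$ on a boundary arc, then it is bounded by $\varepsilon^\theta M$ at an interior point. Here $\theta$ is the harmonic measure of the arc at that point.

Analytic continuation of the periodized spectral density is a classical route to upper bounds for cardinal splines (Madych and Nelson, 1990). The convexity argument in Lemma 2 is the one used for amoebas (Gelfand et al., 1994). The last step of the proof of Proposition 2 adapts the determinant method of number theory (Bombieri and Pila, 1989; Laurent, 1994).

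### S1.1 Deductions from Proposition 2

**Proof of Proposition 1.** Let $r=\lceil\max\{A,(Am)^{1/d}\}\rceil$ and $R=r^{4d+8}$. Since $n\le Ch^{-d}$, the restriction on $m$ makes $hR$ as small as we wish. A fixed cube inside $\mathcal X$ then contains at least $c\,nR^{-d}$ disjoint balls $3B$, with $B$ as in Proposition 2. Each supplies a different index with $e_i\ge e^{-Ar}$. By (1),
$$\mathrm{KL}(p_n\|\hat p_{n,m})\ge c\,nR^{-d}e^{-Ar}\ge n\exp(-Cm^{1/d}).$$

For $m\le(2C)^{-d}\log^d n$, the divergence is at least $n^{1/2}$. Let $\mu_j$ be the eigenvalues of the exact covariance relative to the approximate one. Then
$$\mathrm{KL}=\tfrac12\sum_j(\mu_j-1-\log\mu_j),\qquad \int\sqrt{p_n\hat p_{n,m}}=\prod_j\cosh(\tfrac12\log\mu_j)^{-1/2}.$$
If the integral stayed bounded away from zero along a subsequence, then $\max_j|\log\mu_j|$ and $\sum_j\log^2\mu_j$ would be bounded, and so would the divergence. Hence the integral tends to zero, which gives the claim on total variation. Markov's inequality for $(\hat p_{n,m}/p_n)^{1/2}$ gives the last claim. ∎

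**Proof of Proposition 3.** Order $x^*$ last, and apply Proposition 2 to the ball centered at $x^*$, with $r$ as above. Necessarily $i=k=n$. ∎

**Proof of Proposition 4.** Proposition 1 gives the lower bound. Under (A4), the covariance is a multiple of the Green's function of $(\ell^{-2}-\Delta)^s$ on $H_0^s(\mathcal X)$. Under (A2), the separation and fill distances of the design, with the boundary included, are both of order $h$.

In this setting, for integer $s>d/2$, Theorem 3.4 of Schäfer et al. (2021a) gives KL divergence at most $\epsilon$ if each input in the maximin ordering conditions on all earlier inputs within distance $C\ell_i\log(n/\epsilon)$. Here $\ell_i$ is the distance from $x_i$ to the earlier inputs and the boundary. The earlier inputs are $\ell_i$-separated, so these sets have size $O(\log^d(n/\epsilon))$. ∎

### S1.2 Innovations in an arbitrary ordering

Rescaling space and the process does not change the $e_i$. We may therefore take $h=1$, $x_k=0$, and
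$$K(x)=(2\pi)^{-d}\int e^{\mathrm i\omega\cdot x}P(\omega)^{-s}\,d\omega,\qquad P(\xi)=\kappa^2+\xi\cdot\xi,\quad 0<\kappa\le1.$$
The dot product is bilinear on $\mathbb C^d$, and Fourier transforms use $e^{-\mathrm i\xi\cdot x}$. Put $R=r^{4d+8}$. All lattice points in $2B$ are inputs.

The reproducing kernel Hilbert space of $K$ is $H^s(\mathbb R^d)$, with norm
$$\|f\|^2=\sum_{l=0}^s\binom sl\kappa^{2(s-l)}\|\nabla^lf\|_{L^2}^2 .$$
Let $E=\mathbb R^d\setminus\mathcal X$ under (A4), and $E=\emptyset$ otherwise. Let $\mathcal H_i$ be the subspace of functions vanishing on $E\cup\{x_1,\dots,x_i\}$. The observed process has reproducing kernel Hilbert space $\mathcal H_0$.

Let $u_i$ be the unit vector in $\mathcal H_{i-1}\ominus\mathcal H_i$ with $u_i(x_i)>0$. There is a vector $a_i$, supported on $\{x_1,\dots,x_i\}$, such that
$$\langle f,u_i\rangle=\sum_xa_i(x)f(x)\quad(f\in\mathcal H_0),\qquad a_i(x_i)u_i(x_i)=1. \tag{S1}$$
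It is the $i$th column of the exact inverse Cholesky factor, so $\sum_xa_i(x)y(x)$ is the standardized innovation.

Let $b_i$ be the coefficient vector of $y_i-\mathbb E[y_i\mid\mathbf y_{g(i)}]$, divided by the standard deviation of the exact innovation. It has at most $|g(i)|+1$ nonzero entries, and $\sum_x(a_i-b_i)(x)y(x)$ has variance $e_i$.

Fix a smooth bump $\beta$ supported in $|x|<1/2$, with $\beta(0)=1$. For any vector $b$ on the inputs, testing against $\sum_xb(x)\beta(\cdot-x)\in\mathcal H_0$ shows that $\operatorname{var}(\sum_x b(x)y(x))\ge c\|b\|_2^2$. Hence
$$\|a_i\|_2\le C,\qquad\|a_i-b_i\|_2^2\le Ce_i. \tag{S2}$$

Let $v$ be the unit vector pointing from $0$ to the center of $B$, chosen arbitrarily if that center is $0$. Then $B$ contains the ball $\{x:|x|^2\le R\,v\cdot x\}$. Since $0$ is the last input in $B$,
$$f(x)=0\quad\text{for } f\in\mathcal H_{k-1},\ x\in\mathbb Z^d,\ v\cdot x\ge1,\ |x|\le\sqrt R. \tag{S3}$$

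If $f$ vanishes on $x+\{0,\dots,s-1\}^d$ and $L\ge s\sqrt d$, then
$$\sup_{|z-x|\le L}|f(z)|\le CL^{2s}\|\nabla^sf\|_{L^2(|z-x|\le L)}. \tag{S4}$$
Indeed, on this ball some polynomial of degree below $s$ approximates $f$ uniformly within $CL^{s-d/2}\|\nabla^sf\|_{L^2}$. That polynomial is controlled, with a further factor $CL^{s-1}$, by its values at the stated zeros. In particular, $|f(z)|\le C(1+|z|)^{2s}\|f\|$ for $f\in\mathcal H_{k-1}$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{u_k,\dots,u_n\}=\mathcal H_{k-1}\ominus\mathcal H_n$. For $f\in\mathcal H_{k-1}$, the function $\Pi f$ agrees with $f$ at all inputs and is determined by those values. Define $D_\varphi u_i=\varphi(x_i)u_i$.

**Lemma 1** (Localization). *For every $L\ge1$ and $\varepsilon>0$ there is a smooth compactly supported $\varphi$, equal to one on $|x|\le L$ and depending only on $d,s,L,\varepsilon$, such that for all large $r$ and every ordering,*
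$$\|\Pi(\varphi f)-D_\varphi f\|\le\varepsilon\|f\|,\qquad f\in\operatorname{span}\{u_k,\dots,u_n\}.$$

**Proof.** By (S1), the matrix $M=(\langle\varphi u_j,u_i\rangle)_{i,j\ge k}$ is lower triangular with diagonal entries $\varphi(x_i)$. So $M-D_\varphi$ is the strictly lower triangular part of $M-M^\top$. Take $p=d+1$. Matsaev's theorem and the formula for the norm give
$$\|M-D_\varphi\|\le C\|M-M^\top\|_{S_p}\le C\sum_{l=1}^s\big\|\kappa^{s-l}[\nabla^l,\varphi]\big\|_{S_p(\mathcal H_{k-1}\to L^2)},$$
where $[\nabla^l,\varphi]f=\nabla^l(\varphi f)-\varphi\nabla^lf$.

We may assume that $L$ is large. Fix a smooth $\chi$ equal to one on $|x|\le1$ and zero on $|x|\ge2$, and set
$$\varphi=\frac1J\sum_{j=1}^J\chi(\cdot/L_j),\qquad L_j=2^jL.$$
The commutator with the $j$th summand acts only on the annulus $L_j<|x|<2L_j$, and these annuli are disjoint.

Write $f(x)=L_j^{s-d/2}\tilde f(x/L_j)$ and $\mu=\kappa L_j$. On the annulus $\mathcal A=\{1<|x|<2\}$, the commutator becomes $\mu^{s-l}[\nabla^l,\chi]\tilde f$. The local part of $\|f\|^2$ becomes
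$$I_j^2=\sum_{t=0}^s\binom st\mu^{2(s-t)}\|\nabla^t\tilde f\|^2_{L^2(\mathcal A)}.$$

We claim that $\mu^{s-l}\|\tilde f\|_{H^l(\mathcal A)}\le CI_j$. This is immediate for $\mu\ge1$. For $\mu<1$ and large $r$, (S3) shows that $\tilde f$ vanishes on a tensor grid of $s^d$ points in $\mathcal A$ with spacing bounded below. Since $\mathcal A$ is connected, polynomial approximation as in (S4) gives $\|\tilde f\|_{H^s(\mathcal A)}\le C\|\nabla^s\tilde f\|_{L^2(\mathcal A)}$, proving the claim.

The operator $[\nabla^l,\chi]$ has order $l-1$. It thus factors through the embedding $H^l(\mathcal A)\subset H^{l-1}(\mathcal A)$, whose $t$th singular value is $O(t^{-1/d})$. Each annulus therefore contributes an operator of bounded $S_p$ norm. As $\sum_jI_j^2\le\|f\|^2$, their direct sum gives $\|M-D_\varphi\|\le CJ^{1/p-1}$. Take $J$ large. ∎

### S1.3 Two lemmas from complex analysis

The spectral density on the grid extends to the meromorphic function
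$$F(\xi)=\sum_{l\in\mathbb Z^d}P_l(\xi)^{-s},\qquad P_l(\xi)=P(\xi+2\pi l).$$
Call a hypersurface $\{f=0\}$ *curved* at a point if $\nabla f\ne0$ there and the Hessian of $f$ is nondegenerate on the tangent space. For a graph $\zeta=\lambda(\xi')$, this means $\det\nabla^2\lambda\neq0$.

**Lemma 2** (Curved zeros in every direction). *Let $0\le\kappa\le1$, and let $v\in\mathbb R^d$ be a unit vector. There is a point $\xi_*$ with $\operatorname{Im}\xi_*=\gamma v$ for some $\gamma>0$, at which no $P_l$ vanishes, $F=0$, $\partial_vF\neq0$, and $\{F=0\}$ is curved.*

**Proof.** Let $V$ be the union of those irreducible components of the zero divisor of $F$ that have multiplicity one and are curved somewhere. It is periodic and symmetric under $\xi\mapsto-\xi$. It avoids $\mathbb R^d$, near which $1/F$ is holomorphic.

We first find points of $V$. Let $j\in\mathbb Z^d\setminus\{0\}$, and take a real $\eta\perp j$ with $|\eta|^2=\kappa^2+\pi^2|j|^2$. Require that the only lattice vectors orthogonal to $\eta$ are parallel to $j$. Such $\eta$ are dense in the indicated sphere. At $\xi_1=-\pi j+\mathrm i\eta$,
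$$P_l(\xi_1)=4\pi^2\,l\cdot(l-j)+4\pi\mathrm i\,l\cdot\eta,$$
which vanishes only for $l=0$ and $l=j$. Near $\xi_1$ we thus have $F=P_0^{-s}+P_j^{-s}+F_1$ with $F_1$ holomorphic, and
$$P_0^sP_j^sF=\prod_{\varpi^s=-1}\big(P_j(1+F_1P_0^s)^{1/s}-\varpi P_0\big).$$

Because $s\ge2$, each factor agrees with $P_j-\varpi P_0$ through second order at $\xi_1$. Its Hessian there is $2(1-\varpi)I$, and its gradient is $w=2\pi(1+\varpi)j+2\mathrm i(1-\varpi)\eta$. With $\varpi=e^{\mathrm i\theta}$,
$$w\cdot w=16\varpi\big(\pi^2|j|^2\cos^2(\theta/2)+|\eta|^2\sin^2(\theta/2)\big)\ne0.$$
The factors therefore define distinct, simple, curved sheets, and $\xi_1\in V$.

Since $d\ge2$, Dirichlet's approximation theorem gives $j\ne0$ with $|j\cdot v|$ arbitrarily small. We can then choose $\eta$ within $C|j\cdot v|$, plus an arbitrarily small error, of the line $\mathbb Rv$. So $\operatorname{Im}V$ comes arbitrarily close to this line.

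The set $\operatorname{Im}V$ is closed, by periodicity. Let $\Omega$ be the component of its complement that contains $0$. Bochner's theorem, applied to the reciprocal of an entire function with zero set $V$, shows that $\Omega$ is convex. If $\Omega$ contained $\mathbb Rv$, it would contain a cylinder of positive radius around that line, which we have excluded. By symmetry, some $\xi_0\in V$ has $\operatorname{Im}\xi_0\in(0,\infty)v$.

Let $V_0$ be a component of $V$ through $\xi_0$. The complex line $\xi_0+\mathbb Cv$ meets $\mathbb R^d$, so it is not contained in $V_0$. By Weierstrass preparation, projection along $v$ makes $V_0$ locally a finite branched cover of a neighborhood of a real point in $\mathbb C^{d-1}$.

The points of $V_0$ at which some $P_l$ vanishes, $\partial_vF$ vanishes, or curvature fails lie locally in an analytic subset of lower dimension. Its projection is a proper analytic subset, which cannot contain an open subset of $\mathbb R^{d-1}$. Choose a nearby real point outside this projection and lift it to $V_0$. ∎

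For a polynomial $q$, let $|q|$ be the Euclidean norm of its coefficients.

**Lemma 3** (Weighted polynomials). *Let $\lambda$ be holomorphic near the closed polydisc $\mathcal D_\eta$ of radius $4\eta$ about $\xi_0'\in\mathbb R^{d-1}$, with $\nabla\lambda$ bounded and bi-Lipschitz there. On $\mathbb R^{d-1}$ put*
$$\psi(\xi')=\prod_{l=1}^{d-1}\big(1-\eta^{-2}(\xi'-\xi'_0)_l^2\big)_+^{r+1}.$$
*For a homogeneous polynomial $q$ on $\mathbb C^d$ of degree at most $r$, put $\tilde q=q(-\nabla\lambda,1)$ and $f_q=\psi\tilde q$. For $r\ge 2d$,*
$$|q|+\sup_{\mathcal D_\eta}|\tilde q|\le C_\eta^r\|f_q\|_{L^2},\qquad \sup|f_q|^2\le C_0(r/\eta)^{d-1}\|f_q\|_{L^2}^2 .$$
*The constant $C_0$ depends only on $d$ and the bi-Lipschitz constants.*

**Proof.** Rescale $\xi'-\xi_0'$ by $\eta$. Let $M_4$ and $M_1$ be the suprema of $|\tilde q|$ on the polydiscs of radii $4$ and $1$, and let $M_0$ be its supremum on $[-\frac12,\frac12]^{d-1}$.

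Under $\nabla\lambda$, the image of the smaller polydisc contains a ball, and the image of the larger lies in a concentric ball of comparable radius. The growth bound for polynomials of degree $r$ gives $M_4\le C^rM_1$. The two-constants theorem, applied in one variable at a time, gives $M_1\le M_0^\theta M_4^{1-\theta}$. Hence $M_4\le C^rM_0$.

By Cauchy's estimate, $|\tilde q|\ge M_0/2$ on a real ball of radius $C^{-r}$, on which also $\psi\ge C^{-r}$. Thus $M_4\le C^r\|f_q\|_{L^2}$ in the rescaled variables. Cauchy's estimate for the coefficients of $q$ now gives the first assertion.

The function $f_q$ has $r$ continuous derivatives, and those of order $r$ are at most $(Cr)^rM_4$. Therefore $|\hat f_q(x)|\le(C_1r/|x|)^r\|f_q\|_{L^2}$. In the Fourier inversion formula, use this bound for $|x|>2C_1r$ and Cauchy–Schwarz elsewhere. We obtain $\sup|f_q|\le Cr^{(d-1)/2}\|f_q\|_{L^2}$. Undoing the scaling proves the second assertion. ∎

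### S1.4 Proof of Proposition 2

Suppose that the proposition fails. For each integer $A$ there is then a configuration with $r\ge A$ in which, by (S2), every $i\ge k$ with $|x_i|\le r$ has a vector $b_i$ satisfying
$$|\operatorname{supp}b_i|\le r^d/A+1,\qquad\|a_i-b_i\|_2\le Ce^{-Ar/2}. \tag{S5}$$

Let $A\to\infty$ along a subsequence on which $\kappa$ and $v$ converge. Take $\xi_*$ and $\gamma$ from Lemma 2 for the limiting values. Constants below may depend on the subsequence, but not on $A$. All statements are for large $A$.

**Step 1: A filter that removes the poles.** Choose $\tau>0$ such that $\tau P_l(\xi_*)\notin2\pi\mathrm i\mathbb Z$ for all $l$, at the limiting $\kappa$. Define
$$\hat\Theta=\prod_{l\in\mathbb Z^d}(1-e^{-\tau P_l})^s,\qquad \hat\Phi=\hat\Theta/P^s,\qquad \hat N=\sum_l\hat\Phi(\cdot+2\pi l)=\hat\Theta F.$$
These functions are entire and depend continuously on $\kappa\in[0,1]$. In the limit, $\hat\Theta(\xi_*)\ne0$. On every strip of bounded imaginary part, $|\hat\Phi(\xi)|\le C(1+|\xi|)^{-2s}$.

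The periodic functions $\hat\Theta$ and $\hat N$ are transforms of real even sequences $\Theta$ and $N$ on $\mathbb Z^d$. Shifting contours shows that, for every $\Gamma$ and uniformly in $\kappa$,
$$|\Theta(x)|+|N(x)|\le C_\Gamma e^{-\Gamma|x|},\qquad\|e^{\Gamma|x|}\nabla^l\Phi\|_{L^2}\le C_\Gamma\quad(l\le s). \tag{S6}$$
Moreover, $\Phi=\sum_z\Theta(z)K(\cdot-z)$, and $N=\Phi|_{\mathbb Z^d}$ by Poisson summation.

The supports in (S5) contain at most $(2r+1)^dr^d$ points in total. We can therefore choose $\rho\in[r^2,r^{2d+3}]$ such that all of them avoid the shell $\big||x|-\rho\big|<r^2$. Let $W=\{x\in\mathbb Z^d:|x|\le\rho\}$. For $f\in\mathcal H_{k-1}$, define the finitely supported sequence
$$G[f]=1_W\cdot\big(\Theta*(1_{2B}f)\big).$$
It depends only on the values of $f$ at the inputs. We claim that
$$\big\|(1+e^{2\gamma v\cdot x})G[f]\big\|_2\le C\|f\|. \tag{S7}$$

By (S4) and (S6), removing $1_{2B}$ changes $G[f]$ by $O(e^{-r^2})\|f\|$ in $\ell^2$. Since $|\hat\Theta|^2(1+|\omega|^2)^s\le CP^s$ on $\mathbb R^d$, the standard $H^s$ norm of $\Theta*f$ is at most $C\|f\|$. Sampling is bounded from $H^s$ to $\ell^2(\mathbb Z^d)$, so $\|G[f]\|_2\le C\|f\|$.

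It remains to treat $x\in W$ with $t=v\cdot x\ge1+s\sqrt d$. By (S3), $f$ vanishes at all lattice points within distance $t-1$ of $x$. Hence (S4) gives
$$e^{2\gamma t}|G[f](x)|\le C\sum_ze^{2\gamma|z|}|\Theta(z)|\,|z|^{2s}\,\|\nabla^sf\|_{L^2(|\cdot-x|\le|z|)}.$$
The last factor has $\ell^2$ norm in $x$ at most $C(1+|z|)^{d/2}\|f\|$. Minkowski's inequality and (S6) prove (S7).

Next, for each $i$ in (S5),
$$\big\|G[u_i]-N*(1_Wb_i)\big\|_2\le\varepsilon_A:=Ce^{-Ar/2}. \tag{S8}$$
To see this, write $(\Theta*u_i)(x)=\langle\Phi(\cdot-x),u_i\rangle$ for $x\in W$. Multiply $\Phi(\cdot-x)$ by a smooth cutoff that equals one on $\frac32B$ and is supported in $2B$. The product lies in $\mathcal H_0$, so (S1), (S2) and (S6) give $\|G[u_i]-1_W(N*a_i)\|_2\le Ce^{-r^2}$. Now replace $a_i$ by $b_i$ using (S5). Because of the empty shell, moving $1_W$ inside the convolution costs another $Ce^{-r^2}$. This proves (S8).

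**Step 2: A column with a nonzero limiting residue.** Use orthonormal coordinates $\xi=(\xi',\zeta)$ whose last axis is $v$ and whose axes converge. In the limiting coordinates, $\xi_*=(\xi_*',z_*)$ with $\xi_*'$ real and $\operatorname{Im}z_*=\gamma$.

By Lemma 2 and the implicit function theorem, there are a fixed $\delta\in(0,\gamma/4)$ and a fixed polydisc $\mathcal D$ about $\xi_*'$ with the following properties on $\mathcal D\times\{|\zeta-z_*|\le4\delta\}$:

- The zeros of $\hat N$ form a holomorphic graph $\zeta=\lambda(\xi')$, with $|\lambda-z_*|<\delta/2$.
- We have $|\hat N|\ge c|\zeta-\lambda|$ and $|\hat\Theta|\ge c$.
- The map $\nabla\lambda$ is bounded and bi-Lipschitz, uniformly in $A$.

Let $Q_*$ be an open real cube about $\xi_*'$ with closure in $\mathcal D$. Define
$$(\mathcal Rf)(\xi')=\operatorname*{Res}_{\zeta=\lambda(\xi')}\frac{\widehat{G[f]}(\xi',\zeta)}{\hat N(\xi',\zeta)}.$$
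For every real $|\sigma|\le\delta$, this residue is a contour integral over $\zeta=\sigma+z$ with $|z-z_*|=2\delta$. Averaging over $\sigma$ and using Parseval's identity with (S7), we get
$$\|\mathcal Rf\|_{L^2(Q_*)}\le C\|f\|. \tag{S9}$$

Consider $w=\Pi\beta=\sum_{i\ge k}a_i(0)u_i$. It has bounded norm, equals one at $0$, and vanishes at all other inputs. Thus $G[w]=1_W\Theta$, which gives $\|\mathcal Rw\|_{L^2(Q_*)}\ge c$.

Also $\Pi(\varphi w)=w$ whenever $\varphi(0)=1$. Lemma 1 and (S9) therefore provide a fixed $\varphi$ with $\|\mathcal RD_\varphi w\|_{L^2(Q_*)}\ge c/2$. The sum $D_\varphi w$ has boundedly many terms, with bounded coefficients. Hence there is an $i\ge k$, depending on $A$, such that
$$|x_i|\le C,\qquad\|\mathcal Ru_i\|_{L^2(Q_*)}\ge c'.$$

These functions $\mathcal Ru_i$ are precompact in $L^2(Q_*)$. Indeed, given $\varepsilon>0$, Lemma 1 and (S9) provide another fixed $\varphi$, with $\varphi(x_i)=1$, such that $\|\mathcal Ru_i-\mathcal R(\varphi u_i)\|_{L^2(Q_*)}\le C\varepsilon$. By (S4) and (S6), the functions $\mathcal R(\varphi u_i)$ are holomorphic and uniformly bounded on $\mathcal D$, so Montel's theorem applies to them.

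Pass to a subsequence on which $\mathcal Ru_i$ converges in $L^2(Q_*)$. The limit is nonzero, so it has a Lebesgue point $\xi_0'$ with value $t_0\ne0$. Given $\varepsilon_0>0$, we can fix a cube $Q$ about $\xi'_0$, of half-side $\eta$, such that $\mathcal D_\eta\subset\mathcal D$ and
$$\int_Q|t_0^{-1}\mathcal Ru_i-1|\le\varepsilon_0\eta^{d-1}. \tag{S10}$$

**Step 3: Many nondegenerate pairings.** For $r/2\le j\le r$, let $\mathcal E_j\subset L^2(Q)$ consist of the functions $f_q$ of Lemma 3 with $q$ homogeneous of degree $j$. Its dimension is $\binom{j+d-1}{d-1}\ge c_dr^{d-1}$.

Let $T_j$ be the compression to $\mathcal E_j$ of multiplication by $t_0^{-1}\mathcal Ru_i$. By Lemma 3, the reproducing kernel of $\mathcal E_j$ is at most $C_0(r/\eta)^{d-1}$ on the diagonal. Together with (S10), this gives
$$\|T_j-I\|_{S_1}\le\varepsilon_0C_0r^{d-1}.$$

Since $C_0$ does not depend on $\eta$, we may take $\varepsilon_0=c_d/(4C_0)$. Then at most half of the singular values of $T_j-I$ exceed $1/2$. So $\mathcal E_j$ has a subspace $\mathcal E'_j$, of at least half its dimension, on which the compression $T_j'$ satisfies
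$$\|T'_j-I\|\le1/2. \tag{S11}$$
From now on $\eta$ is fixed.

**Step 4: Functionals that detect sparsity.** Write $G=G[u_i]$ and $b=1_Wb_i$. For $f\in\mathcal E_j$ and any polynomial $q$ of degree at most $r$, define
$$\Lambda_{j,f}(q)=\int_Q\psi\bar f\ \operatorname*{Res}_{\zeta=\lambda(\xi')}\Big[(\zeta-\lambda)^j\,q(\mathrm i\partial/r)\frac{\hat G}{\hat N}\Big]\,d\xi'.$$

The pole of $\hat G/\hat N$ is simple, so $\Lambda_{j,f}(q)=0$ if $\deg q<j$. If $q$ is homogeneous of degree $j$, only the terms in which all derivatives fall on $(\zeta-\lambda)^{-1}$ contribute. Thus
$$\Lambda_{j,f}(q)=(-\mathrm i)^j\frac{j!}{r^j}\int_Q(\mathcal Ru_i)\,f_q\bar f. \tag{S12}$$

We claim that for a fixed $\theta>0$ and $|q|=\|f\|_{L^2}=1$,
$$|\Lambda_{j,f}(q)|\le C^r,\qquad\text{and}\qquad|\Lambda_{j,f}(q)|\le C^r\varepsilon_A^\theta\ \ \text{if } q(x/r)=0\text{ on }\operatorname{supp}b. \tag{S13}$$

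Let $\vartheta$ be the probability density proportional to $(1-\sigma^2/\delta^2)_+^{r+1}$. For $|z-z_*|=2\delta$ and real $\omega=(\xi',\sigma)$, put
$$Y_z(\omega)=\frac{\psi(\xi')\overline{f(\xi')}\,\vartheta(\sigma)\,(\sigma+z-\lambda(\xi'))^j}{\hat N(\omega+zv)^{r+1}}.$$
This function is supported on $Q\times[-\delta,\delta]$ and has $r$ continuous derivatives. By Lemma 3 and Step 2, it agrees on that box with a holomorphic function bounded by $C^r$ on a fixed complex neighborhood. Therefore $|\partial^\alpha Y_z|\le C^rr^{|\alpha|}$ for $|\alpha|\le r$.

The differential operator $\mathcal L\phi=\hat N^{r+1}q(\mathrm i\partial/r)(\phi/\hat N)$ has entire coefficients. Set
$$\Psi_z(z')=\int Y_z(\omega)\,(\mathcal L\hat G)(\omega+z'v)\,d\omega .$$
This is entire in $z'$, and the residue theorem gives
$$\Lambda_{j,f}(q)=\frac1{2\pi\mathrm i}\oint_{|z-z_*|=2\delta}\Psi_z(z)\,dz. \tag{S14}$$

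The formal transpose of $\mathcal L$ is $Y\mapsto\hat N^{-1}q(-\mathrm i\partial/r)(\hat N^{r+1}Y)$. On compact sets,
$$|\hat N^{-1}\partial^\alpha\hat N^{r+1}|\le C^rr^{|\alpha|}\qquad(|\alpha|\le r).$$
To verify this at $\xi$, apply Cauchy's estimate at $\omega=0$ to
$$\hat N(\xi+\omega)^{r+1}-\big(\hat N(\xi+\omega)-\hat N(\xi)\big)^{r+1}.$$
This expression is bounded by $C^r|\hat N(\xi)|$ on the unit polydisc, and its second term vanishes to order $r+1$.

Now integrate by parts in $\Psi_z$ and apply Cauchy–Schwarz, Parseval's identity and (S7). The result is $|\Psi_z(z')|\le C^r$ on the half-disc
$$|z'-\operatorname{Re}z_*|\le2\gamma,\qquad\operatorname{Im}z'\ge0.$$
With (S14), this proves the first bound in (S13).

If $q(x/r)$ vanishes on $\operatorname{supp}b$, then $\mathcal L(\hat N\hat b)=0$. We may then replace $\hat G$ by $\hat G-\hat N\hat b$ in $\Psi_z$. By (S8), the same computation gives $|\Psi_z(z')|\le C^r\varepsilon_A$ on the real diameter of the half-disc. The contour in (S14) is a fixed compact subset of the open half-disc, so the two-constants theorem gives the second bound.

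**Step 5: The determinant.** For $r/2\le j\le r$, choose homogeneous polynomials $q_{j,\alpha}$ such that the functions $f_{j,\alpha}=f_{q_{j,\alpha}}$ form an orthonormal basis of $\mathcal E'_j$. Lemma 3 gives $|q_{j,\alpha}|\le C^r$. Form the square matrix
$$\boldsymbol\Lambda=\big(\Lambda_{j,f_{j,\alpha}}(q_{j',\alpha'})\big),$$
whose size $D$ is at least $c\,r^d$.

Its entries vanish for $j'<j$, so it is block triangular. By (S11), (S12) and the inequality $j!/r^j\ge e^{-r}$,
$$|\det\boldsymbol\Lambda|\ge\big(|t_0|e^{-r}/2\big)^D.$$

By (S13), all singular values of $\boldsymbol\Lambda$ are at most $C^r$. Requiring a linear combination of the $q_{j,\alpha}(x/r)$ to vanish on $\operatorname{supp}b$ imposes at most $r^d/A+1\le D/2$ linear conditions. By (S13) again, at least $D/2$ singular values are at most $C^r\varepsilon_A^\theta$. Hence
$$|\det\boldsymbol\Lambda|\le C^{rD}\varepsilon_A^{\theta D/2}.$$

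The two bounds imply $\varepsilon_A\ge e^{-C'r}$, with $C'$ independent of $A$. For large $A$, this contradicts $\varepsilon_A=Ce^{-Ar/2}$. ∎
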